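\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bO}{\mathcal{O}}
\newcommand{\Err}{\mathcal{E}_K}
\DeclareMathOperator{\sign}{sign}

\title{On the Largest Weight Decay that Preserves the\\ $\bO(\frac{\sqrt d}{K^{1/4}})$ Convergence Rate of AdamW}
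\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Dong, and Lin proved that $K$ steps of AdamW in dimension $d$ give $\frac1K\sum_{k=1}^K\E[\|\nabla f(\x^k)\|_1]\le\bO(\frac{\sqrt d}{K^{1/4}})$ when the weight decay satisfies $\lambda\le\bO(\frac{\sqrt d}{K^{3/4}})$, and asked whether this restriction is tight. We show that it is not, and we find the tight one. Under the same assumptions, and with the other hyperparameters unchanged, the rate holds with smaller constants for all $\lambda$ up to order $\max\{\frac{d^{1/4}}{K^{1/2}},\frac{d^{1/2}}{K^{5/8}}\}$. If the gradient noise is evenly spread over the coordinates, the range extends to order $\sqrt{d/K}$. A matching lower bound shows that both ranges are optimal up to constant factors, even if the other hyperparameters are retuned within a broad class. Beyond the threshold, for $\lambda\eta K\le\frac1{20}$ with $\eta$ the learning rate, weight decay adds an error $\bO(\sqrt d(\lambda\eta K)^2)$, and this order is attained in high dimension. All results also hold for NAdamW.
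\end{abstract}

\section{Introduction}

AdamW \citep{LH19} differs from Adam \citep{KB15} in one operation: each step multiplies the weights by $1-\lambda\eta$, outside the adaptive preconditioner. A convergence theorem for AdamW therefore says more than one for Adam only to the extent that it allows $\lambda$ to be large. The natural measure of size is the \emph{total decay}
\[
\Lambda=\lambda\eta K,
\]
since the whole run shrinks the initial weights by a factor of about $e^{-\Lambda}$.

\citet{XL24} showed that the limit of full-batch AdamW, when it exists, is a KKT point of $f$ on the ball $\|\x\|_\infty\le1/\lambda$. \citet{Zhou24} obtained a stochastic convergence rate with exponentially vanishing weight decay. For constant weight decay, the best guarantee known to us under smoothness and bounded variance alone is due to \citet{LDL25}:
\begin{equation}\label{eq:rate}
\Err:=\frac1K\sum_{k=1}^K\E\left[\|\nabla f(\x^k)\|_1\right]\le\bO\left(\frac{\sqrt d}{K^{1/4}}\sqrt[4]{\sigma^2L\Delta}+\sqrt{\frac{dL\Delta}{K}}\right).
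\end{equation}
Here $L$ is the smoothness constant, $\sigma^2$ the noise variance, and $\Delta$ the initial gap. Their theorem needs $\lambda=\bO(\sqrt d/K^{3/4})$, that is, $\Lambda=\bO(K^{-1/4})$. They ask whether this bound is tight and whether \eqref{eq:rate} can be proved under a looser one. The same restriction and the same question appear in their later analysis of Shampoo \citep[Section 2.6]{LDL26}. This paper answers the question for AdamW and NAdamW. As in \citep{LDL25}, we study Algorithm \ref{alg}, which has no bias correction.

\begin{algorithm}[h]
\caption{AdamW ($\tau=1$) and NAdamW ($\theta\le\tau\le1$)}\label{alg}
\begin{algorithmic}
\STATE Input: $\eta,\theta,\beta,\tau,\lambda,\varepsilon$ and $\x^1\in\R^d$. Set $\m^0=\bv^0=0$.
\FOR{$k=1,\dots,K$}
\STATE Query a stochastic gradient $\g^k$ at $\x^k$
\STATE $\m^k=\theta\m^{k-1}+(1-\theta)\g^k$,\quad $\widetilde\m^k=\tau\m^k+(1-\tau)\g^k$
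\STATE $\bv^k=\beta\bv^{k-1}+(1-\beta)(\g^k)^2$
\STATE $\x^{k+1}=(1-\lambda\eta)\x^k-\eta\,\widetilde\m^k/\sqrt{\bv^k+\varepsilon}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Contribution}

Treating $L$, $\Delta$, and $\sigma$ as positive constants, we prove the following.
\begin{enumerate}
\item The rate \eqref{eq:rate} holds for all $\lambda$ up to a threshold
\[
\lambda_*=\Theta\left(\max\left\{\frac{d^{1/4}}{K^{1/2}},\frac{d^{1/2}}{K^{5/8}}\right\}\right),
\]
which becomes $\Theta(\sqrt{d/K})$ when every coordinate has noise variance $\bO(\sigma^2/d)$. This enlarges the previous range by a factor between $K^{1/8}$ and $K^{1/4}$. The result contains both theorems of \citep{LDL25}, including their constants (Theorems \ref{thm:upper} and \ref{thm:nadamw}).
\item The threshold is optimal. No choice of $\eta$, $\varepsilon$, and $\theta\le\beta\le1-8/K$ with $\lambda\eta\le1/4$ guarantees \eqref{eq:rate} for a weight decay of larger order (Theorem \ref{thm:lower}).
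\item For $\Lambda\le1/20$ and large $d$, the worst-case value of $\Err$ under the tuning of \citep{LDL25} is $\Theta(\sqrt d\,(K^{-1/4}+\Lambda^2))$ (Theorems \ref{thm:upper} and \ref{thm:exact}).
\end{enumerate}

\subsection{Notation and Assumptions}

Squares, roots, and quotients of vectors are coordinate-wise. We write $\|\cdot\|_p$ for the $\ell_p$ norm and $\|\cdot\|=\|\cdot\|_2$. The point $\x^1$ is deterministic, $\F_k$ is generated by $\g^1,\dots,\g^k$, and $\xi^k=\g^k-\nabla f(\x^k)$. We fix a lower bound $f^*$ of $f$ with $\Delta=f(\x^1)-f^*>0$. The assumptions are those of \citep{LDL25}.

\begin{assumption}\label{a1}
$\|\nabla f(\y)-\nabla f(\x)\|\le L\|\y-\x\|$ for all $\x,\y$.
\end{assumption}
\begin{assumption}\label{a2}
$\E[\xi^k|\F_{k-1}]=0$ for all $k$.
\end{assumption}
\begin{assumption}\label{a3}
$\E[\|\xi^k\|^2|\F_{k-1}]\le\sigma^2$ for all $k$.
\end{assumption}

To record how evenly the noise is spread, let $\rho\in[1/d,1]$ be any number such that
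\begin{equation}\label{eq:rho}
\E\left[|\xi_i^k|^2\,\middle|\,\F_{k-1}\right]\le\frac{\sigma^2}{\rho d}\qquad\text{for all }i,k.
\end{equation}
This is not an additional assumption, because $\rho=1/d$ always qualifies. In the lower bounds, an \emph{instance} is a function and an oracle that satisfy Assumptions \ref{a1}--\ref{a3} and \eqref{eq:rho}, with $\x^1=0$ and $f(0)-\inf f\le\Delta$. We then take $f^*=f(0)-\Delta$.

\section{Convergence Rate of AdamW}

We keep the tuning of \citep{LDL25} for everything except $\lambda$. For a constant $\gamma\in(0,1]$, let $\hat\sigma^2=\max\{\sigma^2,\frac{L\Delta}{K\gamma^2}\}$ and
\begin{equation}\label{eq:tuning}
\alpha=\sqrt{\frac{L\Delta}{K\hat\sigma^2}},\qquad\theta=1-\alpha,\qquad\theta\le\beta\le\sqrt\theta,\qquad\eta=\sqrt{\frac{\Delta}{4KdL}},\qquad\varepsilon=\frac{\hat\sigma^2}{d}.
\end{equation}
Note that $\alpha\le1$. The previous bound on the weight decay and the new one are, respectively,
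\[
\lambda_{\rm old}=\frac1{10}\sqrt{\frac{dL}{K\Delta}}\;\alpha^{1/2},\qquad\lambda_*=\frac1{10}\sqrt{\frac{dL}{K\Delta}}\;\max\{\rho,\alpha\}^{1/4}.
\]

\begin{theorem}\label{thm:upper}
Let Assumptions \ref{a1}--\ref{a3} hold, and run AdamW with \eqref{eq:tuning} and $\lambda\ge0$. Suppose that $\lambda\|\x^1\|_\infty\le\frac1{16}$ and $\lambda\|\x^1\|_4\le\frac12d^{1/4}\sqrt\alpha$.
\begin{enumerate}
\item[(i)] If $\lambda\le\lambda_*$, or equivalently $\Lambda\le\frac1{20}\max\{\rho,\alpha\}^{1/4}$, then
\begin{equation}\label{eq:main}
\Err\le\frac{8\sqrt d}{K^{1/4}}\sqrt[4]{\hat\sigma^2L\Delta}+52\sqrt{\frac{dL\Delta}{K}}.
\end{equation}
\item[(ii)] If $\Lambda\le\frac1{20}$, then \eqref{eq:main} holds with $34\sqrt d\,\sigma\Lambda^2$ added to its right-hand side.
\end{enumerate}
In both cases, $\lambda\|\x^k\|_\infty\le\frac14$ for all $k\le K$.
\end{theorem}

The proof is in Section \ref{sec:upper}, and Remark \ref{rem:upper} summarizes its main idea.

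\subsection{Optimality of the Weight-Decay Range}

Call a choice of hyperparameters \emph{admissible} if
\[
\eta>0,\qquad\varepsilon>0,\qquad0\le\theta\le\beta\le1-\frac8K,\qquad0\le\lambda\eta\le\frac14.
\]
They may depend on $K,d,L,\Delta,\sigma,\rho$ in any way. The upper bound on $\beta$ says that the memory of $\bv^k$ is shorter than the run. Some condition of this kind is needed: for $\beta=1$, multiplying $\eta$, $\sqrt\varepsilon$, and $1/\lambda$ by a common factor changes $\lambda$ without changing the iterates.

\begin{theorem}\label{thm:lower}
Let $d\ge3$, $L,\Delta,\sigma>0$, $\rho\in[1/d,1]$, and $0<\mu\le\min\{1,\frac{L\Delta}{2\sigma^2}\}$. For admissible hyperparameters, define
\[
q=\max\left\{\mu^2,\ \min\left\{\frac{\sqrt{d\varepsilon}}{\sigma},\frac{\sigma}{\sqrt{d\varepsilon}}\right\}\right\}\le1.
\]
If
\begin{equation}\label{eq:large}
\lambda\ge2\cdot10^6\,\frac{\sqrt d\,\sigma\mu^2}{\Delta}\max\{\rho q^2,\mu^2q\}^{1/4},
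\end{equation}
then there is an instance on which AdamW has $\E[\|\nabla f(\x^k)\|_1]\ge\mu\sqrt d\,\sigma/12$ for all $3\lfloor K/4\rfloor\le k\le K$. In particular, $\Err\ge\mu\sqrt d\,\sigma/48$. The oracle depends only on the query point and a fresh random seed.
\end{theorem}

\begin{corollary}\label{cor}
Let $d\ge3$, $C_0\ge1$, and $\gamma=1$, and let $K$ exceed a constant that depends only on $C_0$ and $\sigma^2/(L\Delta)$. If admissible hyperparameters guarantee $\Err\le C_0\sqrt d\,(\sigma^2L\Delta/K)^{1/4}$ on every instance, then
\[
\lambda\le C\,C_0^{5/2}q^{1/4}\lambda_*\le C\,C_0^{5/2}\lambda_*,
\]
where $C$ is an absolute constant and $q$ is computed with $\mu=49C_0\sqrt\alpha$.
\end{corollary}

\begin{proof}
For large $K$ we have $\hat\sigma=\sigma$, and this $\mu$ is allowed in Theorem \ref{thm:lower}. The guarantee gives $\Err\le\mu\sqrt d\,\sigma/49$, so \eqref{eq:large} fails. Now use $\alpha\sigma/\Delta=\sqrt{L/(K\Delta)}$ and $\max\{\rho q^2,\mu^2q\}\le(49C_0)^2q\max\{\rho,\alpha\}$.
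\end{proof}

Thus, for large $K$, the threshold $\lambda_*$ has the correct dependence on each of $K,d,L,\Delta,\sigma$, and $\rho$.

\subsection{The Error Beyond the Threshold}

The additional term in Theorem \ref{thm:upper}(ii) cannot be improved in high dimension.

\begin{theorem}\label{thm:exact}
There is an absolute constant $c_0>0$ with the following property. Fix $L,\Delta,\sigma>0$, and let $K$ exceed a constant that depends only on $\sigma^2/(L\Delta)$. Use \eqref{eq:tuning} with $\gamma=1$, and fix $\beta$ and $\Lambda\in[0,\frac1{20}]$. For every sufficiently large $d$, there is an instance with $\rho=1/d$ on which AdamW with $\lambda=\Lambda/(\eta K)$ has
\[
\Err\ge c_0\left(\frac{\sqrt d}{K^{1/4}}\sqrt[4]{\sigma^2L\Delta}+\sqrt d\,\sigma\Lambda^2\right).
\]
\end{theorem}

The oracle in this theorem also depends on the iteration counter, which Assumptions \ref{a2} and \ref{a3} allow. A total decay of $1/20$ is therefore harmless for evenly spread noise, but it can cause an error of order $\sqrt d\,\sigma$ when the noise may concentrate on few coordinates.

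\subsection{Initialization}

\citet{LDL25} assume $\lambda\le\lambda_{\rm old}$ and $\|\x^1\|_\infty\le\frac54\eta K$. These give $\lambda\|\x^1\|_\infty\le\sqrt\alpha/16$, which implies both of our conditions. Hence every pair $(\lambda,\x^1)$ covered by their theorem is covered by Theorem \ref{thm:upper}(i). Our conditions ask that the entries of $\lambda\x^1$ be $\bO(\sqrt\alpha)$ only in a fourth-moment average. For fixed $d,L,\Delta$, and $\sigma>0$, any fixed $\x^1$ satisfies them at $\lambda=\lambda_*$ once $K$ is large.

\subsection{The Setting of $\varepsilon$}

\citet{LDL25} also ask whether $\varepsilon=\sigma^2/d$ is necessary for the rate \eqref{eq:rate}. The factor $q^{1/4}$ in Corollary \ref{cor} shows that it is necessary, up to constants and for large $K$, when $\lambda$ is of order $\lambda_*$. At the other extreme, if $\varepsilon\le L\Delta/(Kd)$, then $q=\mu^2$, and the failure of \eqref{eq:large} gives $\lambda=\bO(C_0^3\lambda_{\rm old})$. So the previous range cannot be exceeded with a negligible $\varepsilon$. We do not settle the role of $\varepsilon$ for small $\lambda$, and in particular not for Adam.

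\section{Extension to NAdamW}

NAdamW \citep{Dozat16} mixes the current gradient into the momentum a second time. This affects neither the threshold nor the constants.

\begin{theorem}\label{thm:nadamw}
Theorems \ref{thm:upper}--\ref{thm:exact} and Corollary \ref{cor} hold for NAdamW with any $\tau\in[\theta,1]$.
\end{theorem}

All proofs below are written for general $\tau\in[\theta,1]$, so they also prove Theorem \ref{thm:nadamw}.

\section{Literature Comparisons}

\subsection{AdamW: Comparison with \citep{LDL25}}

Theorems 1 and 2 of \citep{LDL25} give \eqref{eq:main} with the constants $10$ and $66$ for $\lambda\le\lambda_{\rm old}$. Their evidence that $\lambda$ must be restricted is a numerical example. We reuse their descent inequality, their momentum recursion, their bound on the normalized update, and their final Cauchy--Schwarz step. The new part of the upper bound is the treatment of weight decay. It rests on Lemma \ref{lem:second}, a weighted and conditional version of their Lemma 4, which originates in \citep{LDLrms}.

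\subsection{AdamW: Comparison with \citep{Zhou24} and \citep{WN26}}

\citet{Zhou24} assume bounded stochastic gradients and let $\lambda$ decrease exponentially. We need neither condition. \citet{WN26} fix a sufficiently small $\lambda>0$ and study residence near, and convergence to, equilibria of the mean dynamics under additional geometric assumptions. These equilibria are shifted away from the critical points of $f$ by an amount that depends on the noise. Our bounds concern $\nabla f$ itself and are uniform over the problem class. Our lower bounds use the standard two-point oracle that makes $\bv^k$ deterministic, which also appears in their Example 2.

\subsection{Lower Bounds: Comparison with \citep{JMM25} and \citep{Apte26}}

\citet{JMM25} prove $\ell_1$ lower bounds for SGD and AdaGrad without weight decay. \citet{Apte26} shows on quadratics that a fixed weight decay keeps gradient descent and Muon away from the minimizer. For a fixed preconditioner, the obstruction is that the iterates cannot travel far enough. This familiar effect is Case 1 in Section \ref{sec:lower}, and under \eqref{eq:tuning} it only excludes $\Lambda\gg1$. The sharp threshold comes from a different effect, in which the preconditioner changes during the run (Remark \ref{rem:lower}).

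\section{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

The supporting lemmas are in Section \ref{sec:lemmas}. Put $s=\sqrt\varepsilon$ and $P=\sqrt d\,\hat\sigma=sd$. The tuning \eqref{eq:tuning} gives
\begin{equation}\label{eq:ids}
L\eta=\frac{\alpha s}2,\qquad\frac{\Delta}{\eta K}=2\alpha P,\qquad L\Delta=K\alpha^2\hat\sigma^2,\qquad\frac{\hat\sigma^2}{s}=P.
\end{equation}
Define
\[
\h^k=\sqrt{\bv^k+\varepsilon},\qquad\w^k=\lambda\x^k,\qquad\bu^k=\frac{\widetilde\m^k}{\h^k}+\w^k,
\]
so that $\x^{k+1}=\x^k-\eta\bu^k$. Write $\|\z\|_{\h^k}^2=\sum_i\h_i^k\z_i^2\ge s\|\z\|^2$, and set
\[
A=\frac1K\sum_{k=1}^K\sum_{i=1}^d\E\frac{|\nabla_if(\x^k)|^2}{\h_i^k},\qquad D=\frac1K\sum_{k=1}^K\E\|\bu^k\|_{\h^k}^2,\qquad W=\frac1K\sum_{k=1}^K\E\|\w^k\|_{\h^k}^2.
\]

\begin{proof}
In both parts of the theorem, $\Lambda\le1/20$. Lemma \ref{lem:update} gives $|\x_i^{k+1}|\le|\x_i^k|+\sqrt8\,\eta$. Hence, for $k\le K$,
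\begin{equation}\label{eq:sup}
\|\w^k\|_\infty\le\frac1{16}+\frac{\sqrt8}{20}\le\frac14,\qquad\|\bu^k\|_\infty\le\sqrt8+\frac14\le\sqrt{10}.
\end{equation}
This proves the last assertion of the theorem. It also shows that the iterates are bounded, so $A$, $D$, and $W$ are finite.

\medskip\noindent\textbf{(1). Keeping the Step Lengths in the Descent Inequality.}

\noindent For one coordinate, abbreviate $G=\nabla_if(\x^k)$ and drop the indices. Since $hu=\widetilde m+hw$,
\[
-Gu=-\frac{G^2}{2h}-\frac{hu^2}2+\frac{(G-\widetilde m-hw)^2}{2h}\le-\frac{G^2}{2h}-\frac{hu^2}2+\frac{(G-\widetilde m)^2}{s}+hw^2.
\]
By smoothness and \eqref{eq:ids},
\[
\frac{f(\x^{k+1})-f(\x^k)}{\eta}\le-\langle\nabla f(\x^k),\bu^k\rangle+\frac\alpha4\|\bu^k\|_{\h^k}^2.
\]
We combine these inequalities, take expectations, and average over $k$. With Lemma \ref{lem:momentum}, this gives
\begin{align*}
\frac A2+\left(\frac12-\frac\alpha4\right)D&\le\frac{\Delta}{\eta K}+\frac1{sK}\sum_{k=1}^K\E\|\widetilde\m^k-\nabla f(\x^k)\|^2+W\\
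&\le5\alpha P+\frac{\theta^2}4D+W.
\end{align*}
Because $\alpha+\theta^2\le1$, we obtain
\begin{equation}\label{eq:descent}
2A+D\le20\alpha P+4W.
\end{equation}

\medskip\noindent\textbf{(2). Bounding the Weight-Decay Term by the Past Steps.}

\noindent We have $\w^k=\w^1-\frac\Lambda K\sum_{t=1}^{k-1}\bu^t$. The Cauchy--Schwarz inequality gives
\[
\|\w^k\|_{\h^k}^2\le2\|\w^1\|_{\h^k}^2+\frac{2\Lambda^2}K\sum_{t=1}^{k-1}\|\bu^t\|_{\h^k}^2.
\]
Take expectations, average over $k$, and exchange the two sums. Apply Lemma \ref{lem:second} to $\z=\w^1$ at time $0$ with $B=1/16$, and to $\z=\bu^t$ at time $t$ with $B=\sqrt{10}$. Since $\|\w^1\|_{\h^0}^2=s\|\w^1\|^2\le\hat\sigma\|\w^1\|_4^2$, we get
\[
W\le2\left((1+\sqrt2)\hat\sigma\|\w^1\|_4^2+\frac A{64}\right)+2\Lambda^2\left(D+\sqrt2\,\sigma Q+40A\right),
\]
where
\[
Q=\frac1K\sum_{t=1}^K\E\min\left\{\|\bu^t\|_4^2,\frac{\|\bu^t\|^2}{\sqrt{\rho d}}\right\}.
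\]
By assumption, $\hat\sigma\|\w^1\|_4^2\le\alpha P/4$ and $\Lambda^2\le1/400$. Therefore
\[
4W\le5\alpha P+\left(\frac18+\frac45\right)A+\frac D{50}+12\Lambda^2\sigma Q,
\]
and \eqref{eq:descent} yields
\begin{equation}\label{eq:key}
A+\frac9{10}D\le25\alpha P+12\Lambda^2\sigma Q.
\end{equation}

\medskip\noindent\textbf{(3). Absorbing $Q$ in Two Ways.}

\noindent From $\|\bu\|_4^2\le\|\bu\|_\infty\|\bu\|$, \eqref{eq:sup}, and Jensen's inequality, we have $Q\le\sqrt{10D/s}$. Young's inequality then gives $12\Lambda^2\sigma Q\le\frac9{10}D+400\Lambda^4\sigma^2/s$. Thus
\begin{equation}\label{eq:A}
A\le25\alpha P+\frac{400\Lambda^4\sigma^2}{s}.
\end{equation}
If $\Lambda\le\alpha^{1/4}/20$, this implies $A\le26\alpha P$.

The second entry of the minimum gives $\sigma Q\le\sigma D/(s\sqrt{\rho d})\le D/\sqrt\rho$. If $\Lambda\le\rho^{1/4}/20$, then $12\Lambda^2\sigma Q\le\frac3{100}D$, and \eqref{eq:key} implies $A\le25\alpha P$. Hence $A\le26\alpha P$ whenever $\lambda\le\lambda_*$.

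\medskip\noindent\textbf{(4). Returning to the $\ell_1$ Norm.}

\noindent Lemma \ref{lem:second}, applied to the all-ones vector at time $0$, gives $\frac1K\sum_{k,i}\E\h_i^k\le(1+\sqrt2)P+4A$. By the Cauchy--Schwarz inequality,
\[
\Err\le\sqrt{A\left((1+\sqrt2)P+4A\right)}\le\sqrt{(1+\sqrt2)PA}+2A.
\]
With $A\le26\alpha P$, this is at most $8\sqrt\alpha P+52\alpha P$, which is the right-hand side of \eqref{eq:main}. For part (ii), we use \eqref{eq:A}, $P/s=d$, and $\sigma/s\le\sqrt d$ to obtain
\[
\Err\le8\sqrt\alpha P+50\alpha P+(32+800\Lambda^2)\sqrt d\,\sigma\Lambda^2.
\]
Since $800\Lambda^2\le2$, the proof is complete.
\end{proof}

\begin{remark}\label{rem:upper}
\textbf{Using the Actual Step Lengths.} \citet{LDL25} bound $\x^k$ as if every coordinate moved by order $\eta$ in every step. The descent inequality controls the actual steps through $D$, and they are much shorter on average. The difficulty is that $D$ weights $\bu^t$ by $\h^t$, whereas $W$ weights it by the later vectors $\h^k$, which may be much larger and depend on $\bu^t$. Lemma \ref{lem:second} bounds the cost of this change of weights.
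\end{remark}

\subsection{Supporting Lemmas}\label{sec:lemmas}

The first lemma is part of \citep[Lemma 2]{LDL25}. We include a short proof.

\begin{lemma}\label{lem:update}
If $\theta\le\tau\le1$ and $0\le\theta\le\beta\le\sqrt\theta<1$, then $|\widetilde\m_i^k|^2\le8\bv_i^k$ for every input sequence $\g^1,\g^2,\dots$
\end{lemma}

\begin{proof}
If $\theta=0$, then $\beta=0$ and $|\widetilde\m_i^k|^2=\bv_i^k$. In general,
\begin{equation}\label{eq:kernel}
\widetilde\m^k=(1-\tau\theta)\g^k+\tau(1-\theta)\sum_{j=1}^{k-1}\theta^j\g^{k-j}.
\end{equation}
For $\theta>0$, the Cauchy--Schwarz inequality gives
\[
|\widetilde\m_i^k|^2\le\frac{\bv_i^k}{1-\beta}\Big((1-\tau\theta)^2+(1-\theta)^2\sum_{j\ge1}(\theta^2/\beta)^j\Big)\le\frac{3(1-\theta)}{1-\beta}\bv_i^k,
\]
where we use $(1-\tau\theta)^2\le1-\theta^2\le2(1-\theta)$ and $\theta^2/\beta\le\theta$. Finally, $1-\beta\ge(1-\theta)/2$.
\end{proof}

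The second lemma is a summed form of \citep[Lemma 3]{LDL25}. We retain the factor $\theta^2$, which keeps $D$ on the left of \eqref{eq:descent} for all $\alpha\le1$.

\begin{lemma}\label{lem:momentum}
Under Assumptions \ref{a1}--\ref{a3} and \eqref{eq:tuning},
\[
\frac1K\sum_{k=1}^K\E\|\widetilde\m^k-\nabla f(\x^k)\|^2\le3\alpha\hat\sigma^2+\frac{\theta^2s}4D.
\]
\end{lemma}

\begin{proof}
Let $M_k=\theta^2\E\|\m^{k-1}-\nabla f(\x^k)\|^2$. Since $\m^k-\nabla f(\x^k)=\theta(\m^{k-1}-\nabla f(\x^k))+\alpha\xi^k$, we have $\E\|\m^k-\nabla f(\x^k)\|^2\le M_k+\alpha^2\sigma^2$. The inequality $\theta^2\|\y+\z\|^2\le\theta\|\y\|^2+\frac{\theta^2}\alpha\|\z\|^2$, smoothness, and \eqref{eq:ids} then give
\[
M_{k+1}\le\theta M_k+\theta\alpha^2\sigma^2+\frac{\theta^2\alpha s}4\E\|\bu^k\|_{\h^k}^2.
\]
Also, $M_1=\theta^2\|\nabla f(\x^1)\|^2\le2\theta^2L\Delta=2\theta^2K\alpha^2\hat\sigma^2$. Summing over $k$ and dividing by $\alpha K$, we get
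\[
\frac1K\sum_{k=1}^KM_k\le(2\theta^2+\theta)\alpha\hat\sigma^2+\frac{\theta^2s}4D.
\]
Next, $\widetilde\m^k-\nabla f(\x^k)=\tau\theta(\m^{k-1}-\nabla f(\x^k))+(1-\tau\theta)\xi^k$ and $(1-\tau\theta)^2\le(1-\theta^2)^2\le2\alpha(1-\theta^2)$. Thus $\E\|\widetilde\m^k-\nabla f(\x^k)\|^2\le M_k+2(1-\theta^2)\alpha\hat\sigma^2$. The coefficients of $\alpha\hat\sigma^2$ add up to $2+\theta\le3$.
\end{proof}

\begin{lemma}\label{lem:second}
Let Assumption \ref{a3} and \eqref{eq:rho} hold, and let $0\le\beta<1$ and $0\le t\le K$. If $\z$ is $\F_t$-measurable and $\|\z\|_\infty\le B$ for a constant $B$, then
\[
\frac1K\sum_{k=t+1}^K\E\|\z\|_{\h^k}^2\le\E\|\z\|_{\h^t}^2+\sqrt2\,\sigma\,\E\min\left\{\|\z\|_4^2,\frac{\|\z\|^2}{\sqrt{\rho d}}\right\}+4B^2A.
\]
\end{lemma}

\begin{proof}
For $k>t$, define
\[
n_i^k=(1-\beta)\sum_{j=t+1}^k\beta^{k-j}|\xi_i^j|^2,\qquad r_i^k=(1-\beta)\sum_{j=t+1}^k\beta^{(k-j)/2}\frac{|\nabla_if(\x^j)|^2}{\h_i^j}.
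\]
We unroll $\bv^k$ back to time $t$, and use $|\g_i^j|^2\le2|\xi_i^j|^2+2|\nabla_if(\x^j)|^2$ and $\beta^{(k-j)/2}\h_i^j\le\h_i^k$. This gives
\[
(\h_i^k)^2\le(\h_i^t)^2+2n_i^k+2r_i^k\h_i^k.
\]
For nonnegative numbers, $h^2\le c^2+2rh$ implies $h\le c+2r$. Hence
\begin{equation}\label{eq:restart}
\h_i^k\le\h_i^t+\sqrt{2n_i^k}+2r_i^k.
\end{equation}
The variable $n_i^k$ contains only noise generated after time $t$. Therefore $\bar n_i=\E[n_i^k|\F_t]$ satisfies $\sum_i\bar n_i\le\sigma^2$ and $\bar n_i\le\sigma^2/(\rho d)$. By the Jensen and Cauchy--Schwarz inequalities,
\[
\E\Big[\sum_i\z_i^2\sqrt{n_i^k}\,\Big|\,\F_t\Big]\le\sum_i\z_i^2\sqrt{\bar n_i}\le\sigma\min\left\{\|\z\|_4^2,\frac{\|\z\|^2}{\sqrt{\rho d}}\right\}.
\]
Summing a geometric series gives $\frac1K\sum_{k,i}\E r_i^k\le\frac{1-\beta}{1-\sqrt\beta}A\le2A$. The lemma follows by multiplying \eqref{eq:restart} by $\z_i^2$, summing over $i$ and $k$, and using $\z_i^2\le B^2$ in the last term.
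\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

The supporting lemmas are in Section \ref{sec:lemmas2}. From now on $s=\sigma/\sqrt d$, and
\[
\omega=1-\lambda\eta,\qquad T_l=\sum_{j=0}^{l-1}\omega^j,\qquad X=\eta T_K,\qquad N=\lfloor K/4\rfloor.
\]
Admissibility gives $K\ge8$, $N\ge K/8$, and $N(1-\beta)\ge1$. Since $\lambda\eta T_l=1-\omega^l$ and $T_l/l$ is nonincreasing,
\begin{equation}\label{eq:X}
\lambda X\le1,\qquad X/8\le\eta T_l\le X\quad\text{for }N\le l\le K.
\end{equation}

We build the objectives from the smoothed hinge
\[
\psi_\delta(t)=\int_0^t\min\left\{1,\frac{\max\{r,0\}}\delta\right\}dr,\qquad\delta>0.
\]
It is nonnegative, $\psi_\delta(t)\ge t-\delta$, and $\psi_\delta(2\delta)=3\delta/2$. Its derivative lies in $[0,1]$ and is $1/\delta$-Lipschitz. Moreover, $\psi_\delta=\psi_\delta'=0$ on $(-\infty,0]$, and $\psi_\delta'=1$ on $[\delta,\infty)$.

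On a coordinate with $|\nabla_if|\le S$, the \emph{two-point oracle of amplitude $S$} returns
\[
\g_i^k=S\sign\left(\nabla_if(\x^k)-S\zeta_i^k\right),
\]
where the $\zeta_i^k$ are independent and uniform on $[-1,1]$. It is unbiased and has variance at most $S^2$. We also use the following consequence of Markov's inequality, which needs no independence:
\begin{equation}\label{eq:quarter}
Z\text{ symmetric and }\E|Y|\le\delta/4\quad\Longrightarrow\quad\Pr(Z+Y\le\delta)\ge\tfrac12-\tfrac14=\tfrac14.
\end{equation}

\begin{proof}
Put
\[
\Gamma=\mu s,\qquad\bar h=\max\{s,\sqrt\varepsilon\},\qquad X_0=\frac{\Delta\bar h}{24\mu^2\sigma^2}=\frac{\Delta\bar h}{24d\Gamma^2}.
\]
We show that, for each $k\in[3N,K]$, the event $\|\nabla f(\x^k)\|_1\ge d\Gamma/3$ has probability at least $1/4$. This suffices, since $d\Gamma=\mu\sqrt d\,\sigma$ and there are at least $K/4$ such indices.

\medskip\noindent\textbf{Case 1: $X\le X_0$.}

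\noindent This case does not use \eqref{eq:large}. Let $\bar x$ be the average of the coordinates of $\x$, and take
\[
f(\x)=d\Gamma\,\psi_b(2b-\bar x),\qquad b=\frac{\Delta}{2d\Gamma}.
\]
Then $f\ge0$, $f(0)\le\Delta$, and $|\nabla_if|\le\Gamma\le s$. The Lipschitz constant of $\nabla f$ is $\Gamma/b=2\mu^2\sigma^2/\Delta\le L$. Use the two-point oracle of amplitude $s$ on all coordinates, so that Assumption \ref{a3} and \eqref{eq:rho} hold. By Lemma \ref{lem:response} with $k_0=1$, we have $\bar x^k=Z+Y$, where $Z$ is symmetric and $\E|Y|\le3X\Gamma/\bar h\le b/4$. By \eqref{eq:quarter}, $\bar x^k\le b$ with probability at least $1/4$. On this event, $\|\nabla f(\x^k)\|_1=d\Gamma$.

\medskip\noindent\textbf{Case 2: $X>X_0$.}

\medskip\noindent\textbf{(1). Choosing the Parameters.}

\noindent Let $p=\max\{\rho,\mu^2/q\}\in[1/d,1]$, $n=\lceil pd/6\rceil$, and $n'=\lceil d/3\rceil$. For $d\ge3$, we have
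\[
pd/6\le n\le pd,\qquad d/3\le n'\le d/2,\qquad2n+n'\le d.
\]
Define
\begin{gather*}
S=\frac{s}{2\sqrt p},\qquad b=\frac{\Delta}{24\mu\sigma}\sqrt{\frac{s}{pqd\bar h}},\qquad a=\frac{b\sqrt\varepsilon}X,\\
\nu=\frac{\lambda b}{600},\qquad\delta=\nu X,\qquad\kappa=\frac{\nu\bar h}{24\Gamma},\qquad F=\frac{n'\Gamma}\kappa.
\end{gather*}
Since $pq\ge\mu^2$ and $s\le\bar h$, we have $b\le X_0<X$. Together with \eqref{eq:X}, this gives $a\le\sqrt\varepsilon$, $\nu\le1$, and $\delta\le b$. Since $q\ge s\sqrt\varepsilon/\bar h^2$,
\begin{equation}\label{eq:energy}
nab\le\frac{pd\,b^2\sqrt\varepsilon}{X_0}=\frac\Delta{24}\cdot\frac{s\sqrt\varepsilon}{q\bar h^2}\le\frac\Delta{24},\qquad F\delta=\frac{24n'\Gamma^2X}{\bar h}\ge\frac\Delta3.
\end{equation}
In particular, $na\le F$. The maximum in \eqref{eq:large} equals $pq^2$, so \eqref{eq:large} implies $\nu^2\ge10^4\mu^2s/(\sqrt p\,\bar h)$. Using $n'/n\le3/p$, we conclude that
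\begin{equation}\label{eq:force}
a\le\frac Fn\le\frac{72\mu^2s^2}{p\nu\bar h}\le\frac{\nu S}{48}.
\end{equation}

\medskip\noindent\textbf{(2). Constructing the Instance.}

\noindent Let $k_0\le2N$ and $R\ge b/24$ be given by Lemma \ref{lem:clock} for the slope $a$. Choose three disjoint blocks of $n$, $n$, and $n'$ coordinates, and let $y$, $c$, and $z$ be the averages of $\x$ over them. Define
\begin{align*}
\phi(\x)&=R-\delta-\psi_\delta(R-c)-y-\kappa z,\\
f(\x)&=na\,\psi_b(2b-y)+na\,\psi_b(2b-c)+F\psi_\delta(\phi(\x)).
\end{align*}
Since $\psi_\delta(t)\ge t-\delta$, we have
\begin{equation}\label{eq:slack}
\phi(\x)\le c-y-\kappa z.
\end{equation}
Thus $f\ge0$, and $f(0)=3nab\le\Delta$ by \eqref{eq:energy}.

We have $\|\nabla\phi\|^2\le2/n+\kappa^2/n'$, and $\nabla\phi$ is $1/(n\delta)$-Lipschitz. By \eqref{eq:force}, $\delta\le b$, $X>X_0$, and $p\ge\mu^2$, the Lipschitz constant of $\nabla f$ is at most
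\[
\frac ab+\frac F\delta\left(\frac3n+\frac{\kappa^2}{n'}\right)\le\frac{2S+\bar h}{24X}\le\frac{\mu^2\sigma^2}\Delta\left(\frac1{\sqrt p}+1\right)\le\frac{2\mu\sigma^2}\Delta\le L.
\]

At every point, $|\nabla_if|\le a+F/n\le\nu S/24\le S$ on the $y$-block, and $|\nabla_if|\le\Gamma\le s$ on the $z$-block. If $c<R$, the oracle returns the exact gradient. If $c\ge R$, it is the two-point oracle of amplitude $S$ on the $y$-block and of amplitude $s$ on the $z$-block, and it is exact elsewhere. The total variance is at most $nS^2+n's^2\le\sigma^2$. Condition \eqref{eq:rho} holds because $\max\{S^2,s^2\}\le s^2/\rho$.

\medskip\noindent\textbf{(3). Following the Iterates.}

\noindent While $y=c\le b$ and $z=0$, the last term of $f$ has zero gradient by \eqref{eq:slack}, and the first two blocks have gradient $-a$ in each coordinate. By induction, both blocks follow the scalar run of Lemma \ref{lem:clock} up to iterate $k_0$. Thus $y^{k_0}=c^{k_0}=R$ and $z^{k_0}=0$. For $R\le c\le b$, the gradient on the $c$-block is still $-a$, whatever $y$ and $z$ are. The $c$-block therefore continues to follow the scalar run, and the oracle is noisy exactly at the steps $k\ge k_0$.

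Fix $k\in[3N,K]$, and let $l=k-k_0\ge N$. By Lemma \ref{lem:response},
\[
y^k+\kappa z^k=\omega^lR+Z+Y,\qquad\E|Y|\le3X\frac{\nu}{24}+3X\frac{\kappa\Gamma}{\bar h}=\frac\delta4.
\]
Here $Z$ is a deterministic linear combination of independent uniform signs, so it is symmetric. By \eqref{eq:X},
\[
(1-\omega^l)R=\lambda\eta T_lR\ge\frac{\lambda Xb}{192}\ge3\delta.
\]
Since $c^k\ge R$, it follows that $\phi(\x^k)\ge2\delta-(Z+Y)$. By \eqref{eq:quarter}, $\phi(\x^k)\ge\delta$ with probability at least $1/4$. On this event, every coordinate of the $z$-block has gradient $-\Gamma$, so $\|\nabla f(\x^k)\|_1\ge n'\Gamma\ge d\Gamma/3$.
\end{proof}

\begin{remark}\label{rem:lower}
\textbf{How Weight Decay Creates Large Gradients.} The $y$-block first moves away from the origin while its denominator is small, which uses little of the gap $\Delta$. Noise then enlarges its denominator, so that it barely responds to its gradient. Weight decay is not preconditioned, and it pulls the block back even against a steep slope. The resulting increase of $f$ sustains a gradient on a third of all coordinates. The $c$-block serves only to time the switch.
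\end{remark}

\subsection{Supporting Lemmas}\label{sec:lemmas2}

\begin{lemma}\label{lem:response}
Let the hyperparameters be admissible, and let $l(1-\beta)\ge1$. Then
\begin{equation}\label{eq:sum}
\sum_{j=1}^l\frac{\omega^{l-j}}{\sqrt{1-\beta^j}}\le3T_l.
\end{equation}
Suppose further that $|\nabla_if|\le G\le S$ everywhere, that the oracle is exact before a deterministic step $k_0$, and that coordinate $i$ uses the two-point oracle of amplitude $S$ at steps $k_0,\dots,k_0+l-1$. Then
\[
\x_i^{k_0+l}=\omega^l\x_i^{k_0}+Z_i+Y_i,\qquad\E|Y_i|\le\frac{3\eta T_lG}{\max\{S,\sqrt\varepsilon\}},
\]
where $Z_i$ is a linear combination of the variables $\sign(\zeta_i^t)$ with deterministic coefficients.
\end{lemma}

\begin{proof}
For $j\le l$, we have $1-\beta^j\ge\frac jl(1-\beta^l)\ge\frac j{2l}$. The sequence $\omega^{l-j}$ is nondecreasing in $j$, and $\sqrt{2l/j}$ is decreasing. By Chebyshev's sum inequality, the sum in \eqref{eq:sum} is at most $\frac{T_l}l\sum_{j=1}^l\sqrt{2l/j}\le2\sqrt2\,T_l$.

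Since $|\g_i^t|=S$ at the noisy steps, the denominators $\h_i^t=\sqrt{\bv_i^t+\varepsilon}$ are deterministic, and
\[
\h_i^{k_0+j-1}\ge\max\{S,\sqrt\varepsilon\}\sqrt{1-\beta^j}.
\]
Write $\g_i^t=-S\sign(\zeta_i^t)+r^t$ for $t\ge k_0$, and $\g_i^t=r^t$ for $t<k_0$. For $t\ge k_0$, we have $|r^t|=2S$ when $S\zeta_i^t$ lies between $0$ and $\nabla_if(\x^t)$, and $r^t=0$ otherwise, almost surely. Thus $\E|r^t|\le G$ for all $t$. The coefficients in \eqref{eq:kernel} are nonnegative and sum to at most one. We substitute this decomposition into
\[
\x_i^{k_0+l}=\omega^l\x_i^{k_0}-\eta\sum_{j=1}^l\omega^{l-j}\frac{\widetilde\m_i^{k_0+j-1}}{\h_i^{k_0+j-1}},
\]
and collect the signs in $Z_i$ and the variables $r^t$ in $Y_i$. The bound on $\E|Y_i|$ follows from \eqref{eq:sum}.
\end{proof}

\begin{lemma}\label{lem:clock}
Run Algorithm \ref{alg} with admissible hyperparameters on a scalar $c$, starting from $c^1=0$, with the constant gradient $-a$, where $0<a\le\sqrt\varepsilon$. Let $b=Xa/\sqrt\varepsilon$. Then $0\le c^k\le b$ for $k\le K$. Moreover, there is $k_0\le2N$ such that $R:=c^{k_0}\ge b/24$, $c^k<R$ for $k<k_0$, and $c^k\ge R$ for $k\ge k_0$.
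\end{lemma}

\begin{proof}
Let $U=a/\sqrt\varepsilon$, $\pi_k=1-\tau\theta^k$, and $h_k^2=a^2(1-\beta^k)+\varepsilon$. Then $c^{k+1}=\omega c^k+\eta u_k$ with $u_k=a\pi_k/h_k\in[0,U]$. Hence $0\le c^k\le XU=b$ for $k\le K$.

Whenever $\pi_k\ge1/2$, we have $u_k\ge U/3$. This applies to all $k\ge N$, so $c^{2N}\ge\eta T_NU/3\ge b/24$. Let $k_0$ be the first index with $c^{k_0}\ge b/24$. Then
\[
\lambda R\le\frac{\lambda b}{24}+\lambda\eta U\le\frac U{24}+\frac U4\le\frac U3.
\]
It remains to show that $c^k\ge R$ implies $u_k\ge\lambda R$, since then $c^{k+1}\ge\omega R+\eta\lambda R=R$. This is immediate if $\pi_k\ge1/2$. If $\pi_k<1/2$, then for all $j<k$,
\[
\pi_{j+1}=\pi_j+(1-\theta)(1-\pi_j)\ge(2-\theta)\pi_j,\qquad h_{j+1}^2\le h_j^2+(1-\beta)\varepsilon\le(2-\theta)h_j^2.
\]
Hence $u_1\le\dots\le u_k$, and $\lambda R\le\lambda c^k\le\lambda\eta T_{k-1}u_k\le u_k$.
\end{proof}

\section{Proof of Theorem \ref{thm:exact}}

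We repeat the construction of Section \ref{sec:lower} on a chain of levels of growing size. Each level, while being pulled back by weight decay, pushes the next one away from the origin.

\begin{proof}
For large $K$, we have $\hat\sigma=\sigma$, $\sqrt\varepsilon=s$, and $K(1-\beta)\ge K\alpha/2=L\Delta/(2\sigma^2\alpha)$. The hyperparameters are therefore admissible. The claim is that $\Err\ge c_0\sqrt d\,\sigma(\sqrt\alpha+\Lambda^2)$.

Take $\mu=\sqrt{\alpha/12}$. By \eqref{eq:ids}, $X\le\eta K=X_0$, so Case 1 of Section \ref{sec:lower} gives an instance with $\Err\ge\mu\sqrt d\,\sigma/48$. This proves the claim if $\Lambda^4<4\alpha$. Assume from now on that $\Lambda^4\ge4\alpha$. It suffices to construct a second instance with $\Err\ge2^{-29}\sqrt d\,\sigma\Lambda^2$ and to take the worse of the two.

\medskip\noindent\textbf{(1). Choosing the Parameters.}

\noindent Choose an integer $J\ge1$ and $\vartheta\in(\frac14,\frac12]$ with $\vartheta^{2^J}=\alpha/\Lambda^4$. Then $2^J\le\log_2(1/\alpha)$. For $0\le j\le J$, let
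\[
e_j=2^{-52-6j}\Lambda^4\vartheta^{2^j}.
\]
Set $(p_0,a_0)=(\frac14,2\sqrt{e_0})$, and $(p_j,a_j)=(e_j,1)$ for $j\ge1$. Thus $p_ja_j^2=e_j$ for all $j$. For $j\ge1$, define
\[
t_j=2^{-j-4},\qquad\kappa_j=\frac{\Lambda t_j}{64},\qquad\delta_j=\kappa_jt_j,\qquad S_j=\frac{2^{-j}}{\sqrt{p_j}},\qquad N_j=\lceil t_jK\rceil.
\]
Direct substitution gives
\begin{equation}\label{eq:levels}
\frac{e_{j-1}}{\kappa_jp_j}=\kappa_jS_j\ge1,\qquad p_j\ge p_J=2^{-52-6J}\alpha,\qquad a_0\ge2^{-26}\Lambda^2.
\end{equation}
For large $K$ we have $t_JK(1-\beta)\ge1$, so $N_j(1-\beta)\ge1$ and $N_j\le2t_jK$. Define times by
\[
k_J'=1,\qquad k_j=k_j'+2N_j,\qquad k_{j-1}'=k_j+N_j\qquad(j=J,\dots,1).
\]
Then $k_0'\le1+3K/8\le K/2$. None of these quantities depends on $d$.

\medskip\noindent\textbf{(2). Constructing the Instance.}

\noindent Level $j$ consists of two blocks of $n_j=\lceil p_jd\rceil$ coordinates each. Since $\sum_j2p_j<1$, all blocks can be chosen disjoint when $d$ is large. Let $y_j$ and $c_j$ be the two block averages divided by $\eta K$. With numbers $R_j$ to be fixed in step (4), define $f=\frac{\Delta}{2\alpha}\Phi$, where
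\begin{align*}
\Phi&=p_J\left[\psi_1(2-y_J)+\psi_1(2-c_J)\right]+\sum_{j=1}^J\frac{e_{j-1}}{\kappa_j}\psi_{\delta_j}(\phi_j),\\
\phi_j&=R_j-\delta_j-\psi_{\delta_j}(R_j-c_j)-y_j-\frac{\kappa_j}{a_{j-1}}(y_{j-1}+c_{j-1}).
\end{align*}
We call the $j$th summand \emph{link $j$}, and the first term \emph{link $J+1$}. As in \eqref{eq:slack}, for any $R_j$,
\begin{equation}\label{eq:slack2}
\phi_j\le c_j-y_j-\frac{\kappa_j}{a_{j-1}}(y_{j-1}+c_{j-1}).
\end{equation}
Thus $f\ge0$ and $f(0)=3p_J\Delta/(2\alpha)\le\Delta$.

The gradients of $y_j$ and $c_j$ have squared norm at most $1/(\eta^2K^2p_jd)$, and $\Delta/(2\alpha\eta^2K^2d)=2\alpha\sigma^2/\Delta$. As in Section \ref{sec:lower}, the Lipschitz constant of $\nabla f$ is therefore at most
\[
\frac{2\alpha\sigma^2}\Delta\left(1+\sum_{j=1}^J\frac{e_{j-1}}{\kappa_j\delta_j}\left(\frac3{p_j}+\frac{2\kappa_j^2}{e_{j-1}}\right)\right)=\frac{2\alpha\sigma^2}\Delta\left(1+\sum_{j=1}^J\frac{3S_j+2}{t_j}\right).
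\]
Since $S_j/t_j\le2^{30}8^J/\sqrt\alpha$, this is $\bO(\frac{\sigma^2}\Delta\sqrt\alpha\log^4\frac1\alpha)$ with an absolute constant. It is at most $L$ for large $K$.

We call $-\frac1{p_j}\partial\Phi/\partial y_j$ the \emph{force} on $y_j$, and similarly for $c_j$. By \eqref{eq:ids}, each coordinate of $-\nabla f/s$ in a block equals its force times $p_jd/n_j\le1$. The links act on level $j$ as follows.
\begin{itemize}
\item Link $j+1$ exerts a force in $[0,a_j]$ on each of $y_j$ and $c_j$. The two forces are equal if $j<J$ or $y_j=c_j$.
\item For $j\ge1$, link $j$ exerts a force in $[0,\kappa_jS_j]$ on $y_j$ and a nonpositive force on $c_j$. The latter vanishes if $\phi_j\le0$ or $c_j\ge R_j$.
\end{itemize}
By \eqref{eq:levels}, the force on $y_j$ lies in $[0,2\kappa_jS_j]\subset[0,S_j]$ for $j\ge1$. For each $j\ge1$, we use the two-point oracle of amplitude $sS_j$ on the $y_j$-block from step $k_j$ on. All other oracle outputs are exact. For large $d$, the variance is at most $\sum_{j\ge1}2p_jd\,s^2S_j^2\le\sigma^2$.

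\medskip\noindent\textbf{(3). Passing to a Deterministic Recursion.}

\noindent In the \emph{limit recursion}, each of the $2J+2$ variables starts at zero and obeys
\[
y^{k+1}=\omega y^k+\frac{u^k}K,\qquad u^k=\frac{\widetilde m^k}{\sqrt{v^k+1}},\qquad\omega=1-\frac\Lambda K.
\]
Here $\widetilde m^k$ and $v^k$ are computed from the forces on that variable as in Algorithm \ref{alg}, except that $S_j^2$ replaces the squared force at the noisy steps. This replacement only increases $v^k$, so Lemma \ref{lem:update} gives $|u^k|\le3$. On level $0$, we also have $0\le u^k\le a_0$.

In the actual run, all coordinates of a block share the same value of $\bv_i^k$. The block average of $\xi^k/s$ is zero at exact steps, and it has variance at most $S_j^2/n_j$ at noisy steps. As $d\to\infty$, these variances tend to zero and $p_jd/n_j\to1$. The update is continuous in the block variables and their moments. Hence, by induction on $k\le K$, these quantities converge in probability to those of the limit recursion, for any $R_j$ that do not depend on $d$. The forces are bounded and continuous, so their expected absolute values converge as well.

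\medskip\noindent\textbf{(4). Following the Limit Recursion.}

\noindent Fix $j\ge1$. By \eqref{eq:slack2} and induction on $k$, the following hold for all $k\le k_j$: we have $y_j^k=c_j^k$, all lower levels are at zero, and links $1,\dots,j$ exert no force. In particular, the trajectory up to iterate $k_j$ does not depend on $R_1,\dots,R_j$. We can therefore define $R_j=c_j^{k_j}$ successively for $j=J,\dots,1$. Note also that $c_j^k\le1$ for $k\le K$, because the force on $c_j$ never exceeds $1$.

We claim that link $j+1$ exerts its full force $a_j$ on $c_j$ at every step $k\in[k_j',K]$. For $j=J$, this follows from $c_J^k\le1$. Assume the claim for some $j\ge1$. We prove it for $j-1$.

As long as link $j$ has exerted no force on $c_j$, all forces on $c_j$ lie in $[0,1]$ and equal $1$ from step $k_j'$ on. For $k\ge k_j'+N_j$, its moments then satisfy $\widetilde m^k\ge1-\theta^{N_j}\ge1/2$ and $v^k\le1$, so $u^k\ge1/3$. Since $\omega^K\ge1-\Lambda\ge0.95$, this gives $R_j\ge0.95\,t_j/3$. It also gives $c_j^{k+1}-c_j^k\ge(\frac13-\Lambda)/K>0$. By induction, $c_j^k\ge R_j$ for all $k\in[k_j,K]$, and link $j$ never acts on $c_j$.

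Now let $k=k_j+l\le K$ with $l\ge N_j$. We have
\[
(1-\omega^l)R_j\ge\frac{0.95^2\Lambda t_j}3\cdot\frac lK\ge\frac{16\kappa_jl}K,\qquad y_j^k\le\omega^lR_j+\frac{6\kappa_jl}K,\qquad\frac{y_{j-1}^k+c_{j-1}^k}{a_{j-1}}\le\frac{6l}K.
\]
The second bound uses \eqref{eq:sum}, $T_l\le l$, and the bound $2\kappa_jS_j$ on the force. The third holds because level $j-1$ is at zero at time $k_j$ and has $u^k\le3a_{j-1}$. Therefore
\[
\phi_j\ge\frac{4\kappa_jl}K-\delta_j\ge\delta_j.
\]
So link $j$ exerts the full force $a_{j-1}$ on both blocks of level $j-1$ for all $k\in[k_{j-1}',K]$. This completes the induction.

Level $0$ contains at least half of the coordinates, and its force equals $a_0$ during at least half of the steps. By step (3),
\[
\liminf_{d\to\infty}\frac{\Err}{\sqrt d\,\sigma}\ge\frac{a_0}4\ge2^{-28}\Lambda^2,
\]
which gives the required bound for all sufficiently large $d$.
\end{proof}

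\section*{Conclusion}

We determined, up to constant factors, how much weight decay AdamW and NAdamW can use while keeping the $\bO(\frac{\sqrt d}{K^{1/4}})$ rate in the $\ell_1$ norm. Under the tuning \eqref{eq:tuning}, the largest total decay is of order $\max\{\rho,1-\theta\}^{1/4}$, in place of the previously known $(1-\theta)^{1/2}$. No admissible retuning allows a $\lambda$ of larger order. Beyond the threshold, and up to total decay $1/20$, the worst-case error in high dimension is quadratic in the total decay.

Our lower bounds concern constant hyperparameters and the averaged criterion $\Err$. They do not apply to the best iterate, and we have not optimized their constants. The upper bound keeps the settings $1-\theta=\Theta(K^{-1/2})$ and $\varepsilon=\hat\sigma^2/d$, which differ from common practice. It would be interesting to find the corresponding thresholds for scheduled learning rates and for matrix preconditioners.

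\begin{thebibliography}{99}

\bibitem[Apte(2026)]{Apte26}
A.~Apte. Scale weight decay and train better. arXiv:2607.23777, 2026.

\bibitem[Dozat(2016)]{Dozat16}
T.~Dozat. Incorporating Nesterov momentum into Adam. In \emph{ICLR Workshop}, 2016.

\bibitem[Jiang et~al.(2025)]{JMM25}
R.~Jiang, D.~Maladkar, and A.~Mokhtari. Provable complexity improvement of AdaGrad over SGD: Upper and lower bounds in stochastic non-convex optimization. In \emph{COLT}, 2025.

\bibitem[Kingma and Ba(2015)]{KB15}
D.~P. Kingma and J.~Ba. Adam: A method for stochastic optimization. In \emph{ICLR}, 2015.

\bibitem[Li et~al.(2025a)]{LDL25}
H.~Li, Y.~Dong, and Z.~Lin. On the $O(\frac{\sqrt d}{K^{1/4}})$ convergence rate of AdamW measured by $\ell_1$ norm. arXiv:2505.11840, 2025. Extended version of the NeurIPS 2025 paper.

\bibitem[Li et~al.(2025b)]{LDLrms}
H.~Li, Y.~Dong, and Z.~Lin. On the $O(\frac{\sqrt d}{T^{1/4}})$ convergence rate of RMSProp and its momentum extension measured by $\ell_1$ norm. \emph{Journal of Machine Learning Research}, 2025.

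\bibitem[Li et~al.(2026)]{LDL26}
H.~Li, Y.~Dong, and Z.~Lin. Convergence rate analysis of the AdamW-style Shampoo: Unifying one-sided and two-sided preconditioning. arXiv:2601.07326, 2026.

\bibitem[Loshchilov and Hutter(2019)]{LH19}
I.~Loshchilov and F.~Hutter. Decoupled weight decay regularization. In \emph{ICLR}, 2019.

\bibitem[Wang and Ning(2026)]{WN26}
B.~Wang and N.~Ning. Residence and escape in stochastic AdamW. arXiv:2612.09576, 2026.

\bibitem[Xie and Li(2024)]{XL24}
S.~Xie and Z.~Li. Implicit bias of AdamW: $\ell_\infty$-norm constrained optimization. In \emph{ICML}, 2024.

\bibitem[Zhou et~al.(2024)]{Zhou24}
P.~Zhou, X.~Xie, Z.~Lin, and S.~Yan. Towards understanding convergence and generalization of AdamW. \emph{IEEE Transactions on Pattern Analysis and Machine Intelligence}, 2024.

\end{thebibliography}

\end{document}
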